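\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Prony}{\textsc{Prony}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{Sample-Optimal Adaptive Sub-Linear Time\\ Fourier Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of a signal of bandwidth $N$ with $k$ arbitrary
complex Fourier coefficients from samples in continuous time. Prony's method
uses $2k$ samples. We show that adaptive sampling brings this down to the
optimal $k+1$ with a deterministic algorithm. The runtime is $N^{O(1)}$ for
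all signals, and $k^{O(1)}\log N$ if any bound on the dynamic range is given.
Without such a bound, the latter runtime is achieved with
$k+\lfloor\log_2(k+1)\rfloor$ samples. We then strengthen the average-case
theorem of Lawlor, Wang and Christlieb. For $\log N\le(\log k)^{2-\theta}$,
with $\theta>0$ fixed, a deterministic algorithm that is correct on every input
takes $k+o(k)$ samples and $O(k\log k)$ time on average over the frequencies,
even if the coefficients are chosen adversarially. All results are for
noiseless samples and exact arithmetic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Fast Fourier Transform finds the spectrum of a signal of bandwidth $N$ from
$N$ samples in $O(N\log N)$ operations. If only $k\ll N$ frequencies are
present, both costs can be made nearly proportional to $k$. Once the number of
samples is $O(k)$, the remaining question is how close to $k$ it can be.

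The standard methods spend at least two samples on each term, one for the
coefficient and one for the frequency. The frequencies are integers, however,
and so in principle a single exact sample has room for all of them. The
difficulty is to choose that sample, and to read the frequencies from it,
without searching through the $\binom Nk$ possible supports. This paper shows
how to do both.

\subsection{Related Work}

Our starting point is the work of Lawlor, Wang and Christlieb \cite{LWC}. They
sample at arbitrary real times, separate the frequencies by aliasing modulo
small primes, and obtain each isolated frequency from a slightly shifted copy
of the samples. Their main result is that this deterministic algorithm has
expected runtime $\Theta(k\log k)$ and expected sampling complexity
$\Theta(k)$, for uniformly random frequencies and random coefficients of
modulus one. With their parameters the first pass alone takes at least $10k$
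samples. Their worst-case bounds are quadratic in $k$, as are those of the
noise-tolerant deterministic algorithms in \cite{Iwen,LN}.

Other fast algorithms need samples only on the $N$-point grid. The randomized
algorithm of \cite{HIKP} takes $O(k\log N)$ samples and time on exactly sparse
signals. For random supports and suitable signal sizes, $O(k)$ samples and
$O(k\log k)$ time are achieved in \cite{Ghazi} and \cite{PR}. The latter paper
tracks the constant, and needs about $2.45k$ samples for $k\le N^{1/3}$ and
$3.74k$ for $k\le N^{0.99}$.

For arbitrary complex coefficients, the smallest sample count we know of for a
sub-linear time algorithm is the $2k$ of Prony's method, which entered sparse
polynomial interpolation through \cite{BT}. It is deterministic, it can be run
in nearly linear time, and $2k$ is optimal for a fixed sample set. It is
elementary that $k+1$ adaptive samples \emph{determine} the signal: $k$
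consecutive samples leave one candidate for each support, and a generic further
sample tells the candidates apart. This observation leads only to an exhaustive
search.

Lattice reduction has been used to solve noiseless regression problems from
very few random measurements \cite{GZ,GKZ}. There the unknown entries come from
a known discrete set, whereas ours range over $\C$. We bridge this difference
with the decomposition of a real vector into integer vectors due to Frank and
Tardos \cite{FT}, which is based on the LLL algorithm \cite{LLL}. We also
borrow the reading of several integers from one number, as in Kronecker
substitution; Lehmer's use of leading digits to speed up Euclid's algorithm
\cite{Lehmer}; shifted aliasing \cite{LWC}; Prony's method inside aliasing bins
\cite{Ghazi}; and early termination by a random test \cite{KL}.

\subsection{New Results}

We work in the sampling model of \cite{LWC}. A deterministic algorithm that is
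always correct needs $k+1$ samples on \emph{each} signal with $k$ terms
(Lemma~\ref{lem:lower}). We attain this number on all signals in time
polynomial in $N$ (Theorem~\ref{thm:exact}). In time $k^{O(1)}\log N$ we attain
it on all signals whose dynamic range is below a prescribed bound, and exceed
it by at most $\log_2 k$ on the others (Theorem~\ref{thm:worst}). The runtime
does not depend on the prescribed bound. To our knowledge these are the first
polynomial-time deterministic algorithms that recover every $k$-sparse signal
from fewer than $2k$ samples.

Combining the method with aliasing gives nearly linear runtimes with $k+o(k)$
samples. A randomized algorithm does this for every signal
(Theorem~\ref{thm:random}). A deterministic one does it on average
(Theorem~\ref{thm:average}), and strengthens the main result of \cite{LWC} in
three ways. The sampling complexity has the optimal leading constant $1$. Only
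the frequencies need to be random. Finally, the output is correct on every
input, with $3k+o(k)$ samples and nearly linear time in the worst case. The
expected runtime is $O(k\log k)$ when $\log N\le(\log k)^{2-\theta}$, which
includes all $N=k^{O(1)}$. For much larger $N$ our runtime bound exceeds that
of \cite{LWC}, which does not involve $N$. Table~\ref{tab:results} summarizes
the bounds.

\begin{table}[ht]
\centering
\small
\caption{Exact recovery of $k$ terms. R/D means randomized or deterministic.
The runtime in the last row assumes $\log N\le(\log k)^{2-\theta}$.}
\label{tab:results}
\begin{tabular}{l|c|c|c|l}
\hline
Reference & R/D & Samples & Runtime & Signals\\
\hline
Prony & D & $2k$ & $k\log^{O(1)}N$ & all\\
\cite{LWC} & D & $O(k)$ & $O(k\log k)$ & random\\
\cite{PR}, $k\le N^{1/3}$ & D & $2.45k$ & $O(k\log k)$ & random\\
\hline
Thm.~\ref{thm:exact} & D & $k+1$ & $N^{O(1)}$ & all\\
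Thm.~\ref{thm:worst} & D & $k+1$ & $k^{O(1)}\log N$ & given range\\
Thm.~\ref{thm:worst} & D & $k+\lfloor\log_2(k+1)\rfloor$ & $k^{O(1)}\log N$ & all\\
Thm.~\ref{thm:random} & R & $k+O(k/\log k)$ & $k\log^{O(1)}N$ & all\\
Thm.~\ref{thm:average} & D & $k+o(k)$ & $O(k\log k)$ & random support\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:background} fixes the model and proves the lemmas on which the
algorithms rest. Section~\ref{sec:algs} gives the algorithms for worst-case
signals, and section~\ref{sec:average} treats the average case.
Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Mathematical Background}
\label{sec:background}

\subsection{Preliminaries}

Let $N\ge5$ and $1\le k<N$. The \emph{band} is $[-N/2,N/2)\cap\Z$. A
\emph{signal} is a $2\pi$-periodic function
\[
 f(x)=\sum_{\omega\in\Omega}a_\omega\e^{\ii\omega x},
 \qquad a_\omega\in\C\setminus\{0\},
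\]
whose support $\Omega$ lies in the band. It is \emph{$k$-sparse} if
$|\Omega|\le k$, and its \emph{dynamic range} is
$\max|a_\omega|/\min|a_\omega|$. An algorithm is given $k$ and $N$, and
\emph{recovers} $f$ if it outputs $\Omega$ and the $a_\omega$ exactly.

We use a random access machine with exact real arithmetic. Sampling $f$,
arithmetic operations, comparisons and taking the argument of a complex number
have unit cost. So do $\e^{\ii x}$ and $\lfloor x\rfloor$, but only for
$|x|\le N^{10}$. A larger number is rounded digit by digit, at a cost of
$O(\log|x|/\log N)$. Logarithms are to base two, and inside $O(\cdot)$ they are
read as at least $1$. A subroutine called on data violating its hypotheses is
stopped, and said to \emph{fail}, if it exceeds its time bound or attempts an
undefined operation.

We use three known results.
\begin{itemize}
\item[(F1)] If a sequence satisfies a linear recurrence of order at most $n$,
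its minimal polynomial can be computed from its first $2n$ terms in time
$O(n\log^2n)$ \cite{BGY}.
\item[(F2)] An $n\times n$ Vandermonde matrix with distinct nodes, its
transpose, and their inverses can be applied to a vector in time
$O(n\log^2n)$ \cite{PanBook}.
\item[(F3)] If all roots of a polynomial of degree $n$ lie in the unit disc,
they can be approximated to within $2^{-b}$ in time
$O(n\log^2n\,(\log^2n+\log b))$ \cite{Pan}.
\end{itemize}
Together they give Prony's method, denoted $\Prony(n)$. It recovers an
$n$-sparse signal from $f(2\pi m/N)$, $0\le m<2n$, in time
\begin{equation}
\label{eq:prony}
 O\bigl(n\log^2n\,(\log^2n+\log\log N)\bigr).
\end{equation}
After scaling and rounding, (F3) also finds the roots of a polynomial of degree
$n$ exactly, in time $n^{O(1)}\log\log N$, if they all lie in the band.

Given a modulus $p$, let $f_r$ be the part of $f$ with frequencies congruent to
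$r$ modulo $p$. Then
\begin{equation}
\label{eq:alias}
 f(x+2\pi j/p)=\sum_{r=0}^{p-1}f_r(x)\,\e^{2\pi\ii rj/p}.
\end{equation}
We call $(f_r(x))_r$ the \emph{column at $x$}. It can be obtained from $p$
samples and one discrete Fourier transform (DFT) of length $p$.

For a vector, $\|\cdot\|$ is the largest modulus of an entry and $\|\cdot\|_1$
is the sum of the moduli. We write $\langle c,y\rangle=\sum c_my_m$, without
conjugation, and identify a polynomial with its coefficient vector. The
complete homogeneous symmetric polynomial of degree $m$ is $h_m$. In $w+1$
variables it has $\binom{w+m}{w}$ monomials, and it equals the divided
difference of $X^{w+m}$ at those variables.

\subsection{Technical Lemmas}

We first record two elementary lower bounds. The second is classical
(cf.~\cite{BT}).

\begin{lemma}
\label{lem:lower}
Suppose a deterministic algorithm recovers every $k$-sparse signal.
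\begin{itemize}
\item[\rm(A)] It takes at least $k+1$ samples on each signal with exactly $k$
terms.
\item[\rm(B)] If its sample points are fixed in advance and $N\ge2k$, there are
at least $2k$ of them.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $|\Omega|=k$ and at most $k$ samples are taken. Add points so that
there are exactly $k$, and choose $v\notin\Omega$ in the band. Some nonzero
signal $g$ supported in $\Omega\cup\{v\}$ vanishes at these points. A single
exponential has no zeros, so $g$ has a frequency in $\Omega$. Thus $f-cg$ is
$k$-sparse for some $c\ne0$, and the algorithm cannot distinguish it from $f$.
For (B), some nonzero $2k$-sparse signal vanishes at any given $2k-1$ points,
and it is a difference of two $k$-sparse signals.
\end{proof}

The next lemma is the simultaneous approximation algorithm of \cite{LLL}, with
a table that makes each exchange gain $\Omega(\log Q)$ bits. Section
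\ref{sec:algs} needs only $Q=5$. A large $Q$ is what makes the runtime
$O(k\log k)$ possible in section~\ref{sec:average}.

\begin{lemma}
\label{lem:lll}
Let $5\le Q\le N$ be an integer. After a precomputation of cost $O(Q^3)$,
depending only on $Q$, the following is possible. Given $\rho\in[-1,1]^d$ and
$A\ge N$, one finds $u\in\Z^d$ and an integer $q$ with
\[
 1\le q\le(AQ^d)^{d+1}/A,\qquad \|q\rho-u\|\le1/A,
\]
in time $d^{O(1)}\log^2A/(\log N\log Q)$.
\end{lemma}
\begin{proof}
By Dirichlet's theorem, for each integer $|j|\le Q^2$ there are coprime
integers $\alpha,\beta$ with $1\le\alpha\le Q$ and
$|\alpha j/Q^2-\beta|\le1/Q$. Tabulate them, together with a completion of
$(-\beta,\alpha)$ to a unimodular $2\times2$ matrix with entries $O(Q)$. For
$|x|\le1/2$, the entry $j=\lfloor Q^2x\rfloor$ satisfies
$|\alpha x-\beta|\le2/Q$.

Put $\delta=(AQ^d)^{-(d+1)}$. Consider the lattice in $\R^{d+1}$ whose basis
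$v_1,\dots,v_{d+1}$ consists of the first $d$ unit vectors followed by
$(\rho,\delta)$. Its Gram--Schmidt lengths $r_1,\dots,r_{d+1}$ are initially
$1,\dots,1,\delta$. Repeat the following step. Size-reduce the basis, so that
all Gram--Schmidt coefficients are at most $1/2$ in absolute value. Stop unless
$r_{l+1}<r_l/Q^2$ for some $l$. For such an $l$, let $x$ be the Gram--Schmidt
coefficient of $v_{l+1}$ on the $l$th direction. Apply the tabulated matrix to
$v_l,v_{l+1}$, so that the new $l$th vector is $\alpha v_{l+1}-\beta v_l$.

The new length $r_l'$ satisfies
\[
 r_{l+1}^2\le(r_l')^2=(\alpha x-\beta)^2r_l^2+\alpha^2r_{l+1}^2
 \le5r_l^2/Q^2\le r_l^2/Q .
\]
The product $r_lr_{l+1}$ and the other lengths are unchanged. Hence all lengths
stay in $[\delta,1]$ and have product $\delta$. The potential
$\prod_{l=1}^d(r_1\cdots r_l)$ lies in $[\delta^d,1]$ and falls by a factor of
at least $\sqrt Q$ in each step. So there are at most
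$2d\log(1/\delta)/\log Q$ exchanges.

A size-reduced basis has vectors of length $O(d)$, so after an exchange the
Gram--Schmidt coefficients are $O(dQ/\delta)$. Size reduction enlarges them by
at most $2^{O(d)}$ along the way. Each step, including its roundings, therefore
costs $d^{O(1)}\log A/\log N$. This proves the time bound.

At termination $\delta=\prod r_l\ge r_1^{d+1}Q^{-d(d+1)}$, and so $r_1\le1/A$.
Write $\pm v_1=(q\rho-u,q\delta)$ with $q\ge0$. Since $0<r_1<1$ we have
$q\ne0$, and both inequalities follow.
\end{proof}

For the rest of this section fix integers $1\le s\le N$ and $H\ge N^{10s}$, and
a real $R\ge1$. Put $U=H^{10s}$ and define the \emph{candidate shifts}
\begin{equation}
\label{eq:shifts}
 \tau_c=R^{-1}U^{-4c-2},\qquad c=1,\dots,16s^4 .
\end{equation}
We include the short proof of the Frank--Tardos decomposition \cite{FT} in the
form we need.

\begin{lemma}
\label{lem:ft}
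Given a nonzero $y\in\C^n$ with $n\le s$, one can compute, in time
$s^{O(1)}\log^2H/(\log N\log Q)$, a decomposition
$y=\sum_{j=1}^J\lambda_ju_j$ with $J\le2s$, $\lambda_j>0$,
$u_j\in\Z[\ii]^n$, and
\begin{equation}
\label{eq:ft}
 1\le\|u_j\|\le U,\qquad \lambda_{j+1}\|u_{j+1}\|\le\lambda_j/H^2 .
\end{equation}
\end{lemma}
\begin{proof}
Regard $y$ as a vector in $\R^{2n}$, with maximum norm $|\cdot|_\infty$. Apply
Lemma~\ref{lem:lll} to $\rho=y/|y|_\infty$ with $A=2H^2$. Put $u_1=u$ and
$\lambda_1=|y|_\infty/q$. By integrality, $u$ agrees with $q\rho$ in each
coordinate where $\rho$ is $0$ or $\pm1$, and $|u|_\infty=q$. Thus
$\lambda_1|u_1|_\infty=|y|_\infty$. The remainder $y-\lambda_1u_1$ has smaller
support than $y$ and has maximum norm at most $\lambda_1/(2H^2)$. Repeat on the
remainder until it vanishes, which takes at most $2n$ steps. Passing to
$\|\cdot\|$ loses at most a factor $\sqrt2$, and
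$\sqrt2q\le(2H^2Q^{2s})^{2s+1}\le U$.
\end{proof}

Given this decomposition and a candidate $\tau$, call the numbers
$\lambda_j\tau^m$, for $1\le j\le J$ and $0\le m\le2s$, the \emph{weights}. We
say that $\tau$ \emph{separates} $y$ if any two weights with different
exponents $m$ differ by a factor of at least $U^2$. The weights then behave
like the places of a positional number system.

\begin{lemma}
\label{lem:digits}
Let $y$ be decomposed as in Lemma~\ref{lem:ft}.
\begin{itemize}
\item[\rm(A)] At most $8s^3$ candidates fail to separate $y$.
\item[\rm(B)] Suppose $\tau$ separates $y$, and let $d_{j,m}\in\C$ satisfy
$|d_{j,m}|\le H\|u_j\|$. Then the weights are distinct, and for each weight
$\kappa$,
\[
 \sum_{(j,m):\ \lambda_j\tau^m<\kappa}|d_{j,m}|\,\lambda_j\tau^m\le\kappa/4 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix $j,j'$ and $1\le m\le2s$. Changing $c$ changes
$\lambda_j\tau_c^m/\lambda_{j'}$ by a factor of at least $U^4$, so this ratio
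lies in $(U^{-2},U^2)$ for at most one $c$. This proves (A).

The $\lambda_j$ decrease strictly, so the weights in (B) are distinct. A term
of the sum with the same exponent as $\kappa$ is at most
$\lambda_{j-1}\tau^m/H\le\kappa/H$ by \eqref{eq:ft}. Any other term is at most
$HU\kappa/U^2\le\kappa/H$. There are at most $6s^2\le H/4$ terms.
\end{proof}

We now come to the main lemma. Take $H=N^{10s}$ and
$\eps=(\tau_{16s^4})^{3s}$. Every candidate $\tau$ then satisfies
\begin{equation}
\label{eq:scales}
 \eps\le\tau^{3s},\qquad \tau\le1/(RU^6).
\end{equation}
Let $1\le\sigma\le s$, and call $f(l\eps)$, $0\le l<\sigma$, the \emph{base
samples}. For $v$ in the band put $\xi_v=(\e^{\ii v\eps}-1)/(\ii\eps)$. These
numbers are distinct, with $|\xi_v|\le N/2$ and $|\xi_v-v|\le\eps N^2$. By the
binomial theorem, the base samples give
\[
 \mathcal L(g)=\sum_{\omega\in\Omega}a_\omega\,g(\xi_\omega)
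\]
exactly for every polynomial $g$ of degree less than $\sigma$.

For a subset $W$ of the band with $n=\sigma-|W|\ge1$, define $y(W)\in\C^n$ by
\[
 y(W)_m=\mathcal L\Bigl(X^m\prod_{v\in W}(X-\xi_v)\Bigr),\qquad0\le m<n .
\]
This removes the frequencies in $W$ exactly, without knowledge of their
coefficients. Call $W$ \emph{terminal} if $|W|=\sigma$ or $y(W)=0$. If $f$ is
$\sigma$-sparse and $W\subseteq\Omega$, then $W$ is terminal if and only if
$W=\Omega$, because Vandermonde matrices are nonsingular.

\begin{lemma}
\label{lem:main}
Let $f$ be $\sigma$-sparse, let $W\subsetneq\Omega$, put $n=\sigma-|W|$, and
let $\tau$ separate $y(W)$. From $W$, the base samples and $f(\tau)$ one can
compute a nonempty set $Z\subseteq\Omega\setminus W$ with the following
properties.
\begin{itemize}
\item[\rm(A)] If $W=\emptyset$ and the dynamic range is at most $R$, then
$Z=\Omega$.
\item[\rm(B)] There is a guess $Z^*(W)$, possibly undefined and computed from
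$W$ and the base samples alone, such that $Z=Z^*(W)$ whenever $|Z|\le n/2$.
\end{itemize}
Both computations take time $s^{O(1)}(\log N/\log Q+\log\log N)$.
\end{lemma}
\begin{proof}
Write $w=|W|$, $\Omega'=\Omega\setminus W$ and $y=y(W)=\sum\lambda_ju_j$.

\emph{Step 1: comparison with integer nodes.} For $\omega\in\Omega'$ put
$b_\omega=a_\omega\prod_{v\in W}(\xi_\omega-\xi_v)$, and let
$B=\sum|b_\omega|$. Then $y_m=\sum b_\omega\xi_\omega^m$. Define $\mu\in\C^n$
by $\mu_m=\sum b_\omega\omega^m$. We have
\begin{equation}
\label{eq:mu}
 \|\mu-y\|\le BsN^{s+2}\eps\le BH\eps .
\end{equation}
The polynomial $F_\omega=\prod_{v\in\Omega'\setminus\{\omega\}}(X-v)$ has
degree less than $n$, and $|F_\omega(\omega)|\ge1$. Therefore
\begin{equation}
\label{eq:lagrange}
 |b_\omega|\le|\langle F_\omega,\mu\rangle|,\qquad\|F_\omega\|_1\le N^{s-1}.
\end{equation}
Summing gives $B\le N^s\|\mu\|$, and hence $B\le2N^s\|y\|$ by \eqref{eq:mu}.
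Also $\|y\|\le N^sB$, and \eqref{eq:ft} gives
$\lambda_1/2\le\|y\|\le2U\lambda_1$. It follows that
\begin{equation}
\label{eq:size}
 B\le HU\lambda_1,\qquad\lambda_1\le HB .
\end{equation}

Let $P_0=\prod_{\omega\in\Omega'}(X-\omega)$. Let $P$ be either of the two
polynomials $P_0X^{n-|\Omega'|}$ and $P_0(X-1)^{n-|\Omega'|}$. It is used only
in the analysis. Write $[g]$ for the remainder of $g$ modulo $P$, and put
$\psi_j(g)=\langle[g],u_j\rangle$. Since $P$ vanishes on $\Omega'$, we have
$\sum b_\omega g(\omega)=\langle[g],\mu\rangle$. Newton's interpolation formula
at the roots of $P$ gives
\[
 \|[X^m]\|_1\le\sum_{l=0}^m\binom ml(N/2)^{m-l}(1+N/2)^l=(N+1)^m .
\]
For $0\le m<2n$ define
\[
 g_m(X)=\frac{(2s)!}{(w+m)!}\,\ii^m\,h_m(W,X).
\]
This is a known polynomial of degree exactly $m$. Its coefficients lie in
$\Z[\ii]$, since $w+m<2s$. Moreover
\begin{equation}
\label{eq:height}
 \|[g_m]\|_1\le\frac{(2s)!}{(w+m)!}\binom{w+m}{w}(N+1)^m\le N^{8s}\le H .
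\end{equation}
As $P$ is monic with integer coefficients, the \emph{digits}
$d_{j,m}=\psi_j(g_m)$ are Gaussian integers with $|d_{j,m}|\le H\|u_j\|$.

\emph{Step 2: expansion of the extra sample.} Let $I$ be the polynomial of
degree less than $w$ with $I(\xi_v)=\e^{\ii v\tau}$ for $v\in W$, where $I=0$
if $w=0$. Compute $Y=(2s)!\,(\ii\tau)^{-w}(f(\tau)-\mathcal L(I))$. We claim
that
\begin{equation}
\label{eq:expansion}
 Y=\sum_{j=1}^J\sum_{m<2n}d_{j,m}\lambda_j\tau^m+E,
 \qquad|E|\le U^2\lambda_1\tau^{2n}.
\end{equation}
By the remainder formula for interpolation,
\[
 f(\tau)-\mathcal L(I)=\sum_{\omega\in\Omega'}b_\omega
 \sum_{v\in W\cup\{\omega\}}
 \frac{\e^{\ii v\tau}}{\prod_{v'\ne v}(\xi_v-\xi_{v'})},
\]
where $v'$ also ranges over $W\cup\{\omega\}$. We make three approximations.

First replace each $\xi_v$ in the denominators by $v$. The quotient
$(\xi_v-\xi_{v'})/(v-v')$ is the mean of $\e^{\ii\eps x}$ over the interval
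between $v$ and $v'$, so it is within $\eps N$ of $1$. Since $|v-v'|\ge1$, each
inner sum changes by at most $s((1-\eps N)^{-s}-1)\le2s^2N\eps$. Thus $Y$
changes by at most $BH\eps\tau^{-s}$. The inner sums are now divided
differences of $\e^{\ii\tau X}$ at integers, and $Y$ has become
\[
 \sum_{\omega\in\Omega'}b_\omega\sum_{m\ge0}
 \frac{(2s)!}{(w+m)!}(\ii\tau)^mh_m(W,\omega).
\]
Next drop the terms with $m\ge2n$. They contribute at most
\[
 B(2s)!\sum_{m\ge2n}(\tau N/2)^m\le BH\tau^{2n}.
\]
What remains is $\sum_{m<2n}\tau^m\langle[g_m],\mu\rangle$. Finally replace
$\mu$ by $y$, which costs at most $2BH^2\eps$ by \eqref{eq:mu} and
\eqref{eq:height}. The result is the double sum in \eqref{eq:expansion}. By
\eqref{eq:scales} each of the three errors is at most $BH\tau^{2n}$, so the
claim follows from \eqref{eq:size}.

\emph{Step 3: reading the frequencies.} Go through the weights
$\kappa=\lambda_j\tau^m\ge U^3\lambda_1\tau^{2n}$ in decreasing order; they all
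have $m<2n$. At each one, subtract from $Y$ the terms already found and divide
by $\kappa$. By Lemma~\ref{lem:digits}(B) and \eqref{eq:expansion}, the result
is within $1/4+1/U<1/2$ of $d_{j,m}$. Rounding gives this digit exactly.

Call $j$ \emph{leading} if $\lambda_j\ge\lambda_1/(RU^3)$. This does not depend
on $\tau$, and $j=1$ is leading. By \eqref{eq:scales} we have found all $2n$
digits of each leading $j$. Since $\deg g_m=m$, a triangular system yields
$\psi_j(X^m)$ for $m<2n$. The infinite sequence $(\psi_j(X^m))_{m\ge0}$
satisfies the recurrence with characteristic polynomial $P$. Hence (F1) finds
its minimal polynomial $G_j$, which divides $P$. The first $n$ terms of the
sequence are the entries of $u_j\ne0$, so $G_j$ is not constant.

The computation does not depend on which of the two polynomials $P$ we chose.
So $G_j$ divides both, and therefore divides their greatest common divisor
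$P_0$. Let $Z$ be the set of all roots of the $G_j$ with $j$ leading. Then
$\emptyset\ne Z\subseteq\Omega'$.

\emph{Step 4: proof of (A).} Here $b_\omega=a_\omega$. Suppose
$\omega\in\Omega\setminus Z$. For each leading $j$ the polynomial $G_j$ divides
$F_\omega$, so $\langle F_\omega,u_j\rangle=\psi_j(F_\omega)=0$. By
\eqref{eq:scales}--\eqref{eq:size},
\[
 |a_\omega|\le N^s\Bigl(2s\,\frac{\lambda_1}{RU^2}+BH\eps\Bigr)<\frac{B}{RU}.
\]
But the bound on the dynamic range gives $|a_\omega|\ge B/(Rs)$, a
contradiction.

\emph{Step 5: proof of (B).} For each leading $j$, apply (F1) with order bound
$\lfloor n/2\rfloor$ to the first $2\lfloor n/2\rfloor$ entries of $u_j$. Let
$Z^*(W)$ be the set of all roots of the resulting polynomials. Declare it
undefined if the computation fails, or if it is not a nonempty set of at most
$n/2$ elements of the band outside $W$. If $|Z|\le n/2$, each leading $G_j$ has
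degree at most $n/2$, because its roots are simple and lie in $Z$. The
polynomials found are then the $G_j$, and $Z^*(W)=Z$.

The time bound follows from Lemma~\ref{lem:ft}, from (F3), and from the fact
that the digits have size $N^{O(s^2)}$.
\end{proof}

\section{Algorithms}
\label{sec:algs}

The algorithms have a common plan. They take about one sample for each unknown
coefficient, decompose these samples by Lemma~\ref{lem:ft}, and only then
choose a shift that separates the decomposition. By Lemma~\ref{lem:lower}(B),
some adaptivity is unavoidable for the deterministic ones.

\subsection{Exactly $k+1$ samples}

If time polynomial in $N$ is allowed, the first $k$ samples can be placed so
that all linear relations are rational. Lemma~\ref{lem:main} is then not
needed.

\begin{thm}
\label{thm:exact}
A deterministic algorithm recovers every $k$-sparse signal from at most $k+1$
samples in time $N^{O(1)}$. Only the last sample is adaptive.
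\end{thm}
\begin{proof}
Let $z=\e^{\ii\gamma}=(3+4\ii)/5$. It is not an algebraic integer, and so not a
root of unity. For $v$ in the band, the numbers $\zeta_v=5^Nz^v$ are distinct
Gaussian integers. With the product taken over the band, put
\[
 \Delta=\prod_{v<v'}|\zeta_v-\zeta_{v'}|^2,\qquad H=N^{10k}5^{3N^2}\Delta .
\]
Then $\log H=O(N^3)$. Take $s=k$, $R=1$ and $Q=5$.

Sample $y_l=f(l\gamma)$ for $0\le l<k$. If $y=0$ then $f=0$. Otherwise
decompose $y/((2k)!\,\Delta)=\sum\lambda_ju_j$ by Lemma~\ref{lem:ft}. Choose a
candidate $\tau$ that separates this vector, and sample $f(\tau)$.

For the analysis, enlarge $\Omega$ to a $k$-element subset $\Omega^*$ of the
band. Let $f^{(j)}$ be the unique signal supported in $\Omega^*$ whose values
at the points $l\gamma$ form the vector $(2k)!\,\Delta u_j$. Then
$f=\sum\lambda_jf^{(j)}$. By Lagrange interpolation, the coefficient of
$f^{(j)}$ at $\omega$ is
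\[
 a^{(j)}_\omega=(2k)!\,\Bigl\langle\Delta\prod_{v\in\Omega^*\setminus\{\omega\}}
 \frac{5^NX-\zeta_v}{\zeta_\omega-\zeta_v},\;u_j\Bigr\rangle .
\]
It lies in $(2k)!\,\Z[\ii]$ and has modulus at most
$(2k)!\,\Delta(2\cdot5^N)^N\|u_j\|$. The Taylor coefficients
$d_{j,m}=\sum_\omega a^{(j)}_\omega(\ii\omega)^m/m!$ of $f^{(j)}$ are therefore
Gaussian integers for $m<2k$, and $\sum_{m\ge0}|d_{j,m}|\le H\|u_j\|$. Hence
\[
 f(\tau)=\sum_j\lambda_j\Bigl(\sum_{m<2k}d_{j,m}\tau^m+\rho_j\tau^{2k}\Bigr),
 \qquad|\rho_j|\le H\|u_j\|,
\]
where $\rho_j\tau^{2k}$ is the Taylor remainder of $f^{(j)}$.

We find and subtract these terms in decreasing order of weight. At a weight
$\lambda_j\tau^m$ with $m<2k$, rounding gives $d_{j,m}$ by
Lemma~\ref{lem:digits}(B). On reaching $\lambda_j\tau^{2k}$ we already know
$\sum_\omega a^{(j)}_\omega\omega^m$ for all $m<2k$. From these numbers
(F1)--(F3) give $f^{(j)}$, and hence $\rho_j$, exactly. At the end all the
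$f^{(j)}$ are known, and so is $f$.
\end{proof}

\subsection{Sub-linear time}

From now on $H=N^{10s}$, as in Lemma~\ref{lem:main}. That lemma may reveal only
one frequency, so using it repeatedly with fresh samples could cost $2k$
samples in all. Part (B) avoids this. Small discoveries can be forecast before
the sample is taken, and one shift can be chosen to serve all of them. A
discovery that cannot be forecast removes more than half of what is left.

The \emph{forecast} of $W$ is the chain $W_0=W$,
$W_{l+1}=W_l\cup Z^*(W_l)$, continued as long as $W_l$ is not terminal and
$Z^*(W_l)$ is defined. A candidate is \emph{admissible} for $W$ if it separates
$y(W_l)$ for each nonterminal $W_l$ in the forecast. We call one pass through
the while loop of algorithm~\ref{alg:digits} a \emph{round}.

\begin{algorithm}[ht]
\caption{\textsc{Digitshift}}
\label{alg:digits}
\begin{algorithmic}[1]
\STATE \textbf{Input:} access to $f$; parameters $\sigma\le s$, $N$, $R$, $Q$
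\STATE take the base samples $f(l\eps)$, $0\le l<\sigma$, and set
$W\gets\emptyset$
\WHILE{$W$ is not terminal}
 \STATE choose any $\tau$ admissible for $W$, and sample $f(\tau)$
 \REPEAT
  \STATE $n\gets\sigma-|W|$
  \STATE compute $Z$ by Lemma~\ref{lem:main}, and set $W\gets W\cup Z$
 \UNTIL{$W$ is terminal or $|Z|>n/2$}
\ENDWHILE
\STATE solve for the coefficients on $W$ from the base samples, and output them
\end{algorithmic}
\end{algorithm}

Later we run the algorithm on signals that may have more than $\sigma$ terms.
We therefore stop it, with output $0$, if a subroutine fails, if $Z$ is not a
nonempty set of at most $n$ elements of the band outside $W$, or if $W$ is
still not terminal after $\lfloor\log(\sigma+1)\rfloor$ rounds.

\begin{lemma}
\label{lem:rounds}
On any input, at least half of the candidates are admissible in each round, and
a round costs $s^{O(1)}(\log N/\log Q+\log\log N)$. If $f$ is $\sigma$-sparse,
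then algorithm~\ref{alg:digits} recovers it within
$\lfloor\log(\sigma+1)\rfloor$ rounds, whichever admissible shifts are chosen.
\end{lemma}
\begin{proof}
A forecast has at most $s$ nonterminal members. By Lemma~\ref{lem:digits}(A)
they exclude at most $8s^4$ of the $16s^4$ candidates. A round uses
Lemma~\ref{lem:main} $O(s)$ times, which gives its cost.

Let $f$ be $\sigma$-sparse. We claim that whenever $Z$ is computed, $W$ is a
proper subset of $\Omega$ and belongs to the forecast made at the start of the
round. If this holds for one call, then $\tau$ separates $y(W)$, and
Lemma~\ref{lem:main} gives $W\cup Z\subseteq\Omega$. The inner loop continues
only if $|Z|\le n/2$. In that case $Z=Z^*(W)$, and $W\cup Z$ is the next member
of the forecast. The claim follows by induction.

A round that does not end at a terminal set ends with $|Z|\ge(n+1)/2$. It
therefore at least halves $\sigma-|W|+1$. This quantity starts at $\sigma+1$
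and is at least $2$ when a round begins. So round number $t$ takes place only
if $2^t\le\sigma+1$. The terminal set reached is $\Omega$.
\end{proof}

\begin{thm}
\label{thm:worst}
Given any $R\ge1$, a deterministic algorithm recovers every $k$-sparse signal
from at most $k+\lfloor\log(k+1)\rfloor$ samples. It takes at most $k+1$
samples if the dynamic range is at most $R$. Its runtime is $k^{O(1)}\log N$,
uniformly in $R$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:rounds} with $\sigma=s=k$ and $Q=5$. If the dynamic range
is at most $R$, the first round finds $\Omega$ by Lemma~\ref{lem:main}(A).
\end{proof}

\subsection{Nearly linear time}

To lower the power of $k$, we run algorithm~\ref{alg:digits}, with $R=1$, on
each residue class $f_r$ modulo some $p$. A column supplies one sample of every
class, so the runs have to agree on their shifts. We call the number of terms
of $f_r$ the \emph{load} of the class. An output with a frequency outside its
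own class is replaced by $0$.

\begin{lemma}
\label{lem:parallel}
Suppose the base samples of at most $p$ classes are known. With $T$ further
columns, chosen deterministically, one can bring all but at most
$(s+1)p(3/4)^T$ of the runs to a stop. Apart from obtaining the columns, the
time is $pT\,s^{O(1)}(\log N/\log Q+\log\log N)$.
\end{lemma}
\begin{proof}
Give mass $0$ to a run that has stopped. Give mass $(s+1)2^{-t}\ge1$ to a run
that has completed $t$ rounds and has not stopped. By Lemma~\ref{lem:rounds}
and averaging, some candidate is admissible for runs that carry at least half
of the total mass. Obtain the column at that shift, and let those runs perform
one round. The total mass falls to at most $3/4$ of its previous value.
\end{proof}

For a worst-case support the loads may be very uneven. The next algorithm
therefore pays only for the classes that are still unresolved.

\begin{thm}
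\label{thm:random}
A randomized algorithm recovers any signal with exactly $k$ terms with
probability at least $1-1/N$. It takes $k+O(k/\log k)$ samples in expectation,
and its runtime is $k\log^{O(1)}N$.
\end{thm}
\begin{proof}
Put $L=\lceil\log N\rceil$. If $k\le L^6$, use Theorem~\ref{thm:worst}.
Otherwise put $p_0=\lceil k/L^3\rceil$ and choose a prime $p\in[p_0,2p_0]$
uniformly at random. Set $s=L^5$, $T=5L$ and $Q=5$. Then
$(s+1)p(3/4)^T\le N^2(3/4)^{5L}<1$.

Initially all classes are \emph{active}. A class is later \emph{retired},
together with a proposed value of $f_r$. Suppose that these proposals are
correct and that $h$ classes are active. Then a column at $x$ costs only $h$
samples: take $0\le j<h$ in \eqref{eq:alias}, subtract the retired classes, and
solve a Vandermonde system. With one DFT for the subtraction and (F2) for the
system, this takes time $O(k+p\log^2p)$.

There is one phase for each $\sigma=L^2,2L^2,\dots,s$. In it we obtain $L^2$
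more columns, so that each active class has $\sigma$ base samples. We start
algorithm~\ref{alg:digits} afresh on the active classes and apply
Lemma~\ref{lem:parallel}, after which every run has stopped. We then obtain the
column at a uniformly random point $2\pi j/N^4$, $0\le j<N^4$, and retire each
class whose output agrees with it. We give up if the retired classes ever have
more than $k$ terms. After the last phase they have $k-D$ terms, say. We
subtract them from $f$, using (F2), and finish with $\Prony(D)$. There are
$O(s)$ columns, and the total time is $kL^{O(1)}$.

A nonzero signal has fewer than $N$ zeros in a period. So, until the first
wrong retirement, a wrong output passes its test with probability at most
$N^{-3}$. There are at most $pL^3\le N^2$ tests. A wrong retirement therefore
has probability at most $1/N$. At most $O(kL^2)$ samples are ever taken, so
this event adds only $O(L^2)=O(k/L)$ to the expectation.

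Suppose there is no wrong retirement. Then the output is correct. A class of
load $t$ is retired at the latest in the first phase with $\sigma\ge t$, if
there is one. In any case it is active in at most $t/L^2+1$ phases, and each
charges it $L^2+T+1$ samples. The phases thus use at most
$(k+pL^2)(1+6/L)=k+O(k/L)$ samples. The last step uses $2D$, where $D$ is the
number of frequencies in classes of load greater than $s$.

A difference of two frequencies has at most $\log N/\log p_0$ prime factors in
$[p_0,2p_0]$. By Chebyshev's estimates this interval has
$\Omega(p_0/\log p_0)$ primes. So a given frequency shares its class with
$O(kL/p_0)=O(L^4)$ others in expectation. By Markov's inequality its class has
load greater than $s$ with probability $O(1/L)$. Hence the last step uses
$O(k/L)$ samples in expectation.
\end{proof}

\section{Average-case analysis}
\label{sec:average}

We now remove the random choices and reduce the runtime. Fix $\theta\in(0,1)$;
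implied constants in this section may depend on $\theta$. Choose an absolute
constant $C\ge1$ such that, for $T\le s$, the time in Lemma~\ref{lem:parallel}
is $O(ps^C(\log N/\log Q+\log\log N))$. Put
\begin{gather*}
 \ell=\log k,\qquad s=\lceil\ell^{\theta/(2C)}\rceil,\qquad\eta=s^{-1/3},
 \qquad Q=\lfloor k^{1/4}\rfloor,\\
 p=\lceil(1+\eta)k/s\rceil,\qquad T=\lceil\eta s\rceil,\qquad
 p'=\lceil k/\ell\rceil,\qquad M=\lceil6\ell\rceil .
\end{gather*}
We assume $k$ is large in terms of $\theta$, since $\Prony(k)$ meets the bounds
of Theorem~\ref{thm:average} for bounded $k$. Algorithm~\ref{alg:fast} first
finds almost all of $f$ by working modulo $p$. It then uses this approximation
to obtain $2M$ exact columns modulo $p'$ from only $o(k)$ new samples. These
columns complete the answer and certify it.

\begin{algorithm}[ht]
\caption{\textsc{Aliased Digitshift}}
\label{alg:fast}
\begin{algorithmic}[1]
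\STATE Obtain the columns modulo $p$ at $l\eps$, $0\le l<s$. Apply
Lemma~\ref{lem:parallel} with $\sigma=s$ and $T$ further columns. Let $\wt f$
be the sum of the outputs of the stopped runs, and let $k-D$ be its number of
terms. If $D>k/\ell^6$, go to step 4.
\STATE Put $K=(2s+1)D$. For each $x_m=2\pi m/N$, $0\le m<2M$, sample $f$ at
$x_m+2\pi j/p'$ for $0\le j<2K$. Subtract the values of $\wt f$ and apply
$\Prony(K)$ with bandwidth $p'$. Add the resulting vector to the column of
$\wt f$ modulo $p'$ at $x_m$.
\STATE For each class modulo $p'$, apply $\Prony(M)$ to its $2M$ values from
step 2. Check that the result is $M$-sparse, lies in that class, and reproduces
those values. If all checks pass and the results have $k$ terms in total,
output their sum and stop.
\STATE Take $2k$ new samples and output the result of $\Prony(k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and cost of one pass}

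\begin{lemma}
\label{lem:correct}
Algorithm~\ref{alg:fast} recovers every $k$-sparse signal.
\end{lemma}
\begin{proof}
Consider a class modulo $p$ in which $f$ has $t$ terms and $\wt f$ has $t'$.
Always $t'\le s$. If $f$ and $\wt f$ differ on the class, then by
Lemma~\ref{lem:rounds} either $t>s$, or the run has not stopped and $t'=0<t$.
In both cases $t'<t$, so $t+t'\le(2s+1)(t-t')$. On the other classes $t=t'$.
The differences $t-t'$ sum to at most $D$. Hence $D\ge0$ and $f-\wt f$ is
$K$-sparse.

Each column of $f-\wt f$ modulo $p'$ thus has at most $K$ nonzero entries. By
\eqref{eq:alias}, step 2 computes the true columns of $f$.

Suppose that step 3 produces an output. Let $t_r$ be the load of class $r$
modulo $p'$, and let $t_r'\le M$ be the number of terms output for it. If that
output is wrong, its difference from $f_r$ vanishes at $x_0,\dots,x_{2M-1}$ and
so has more than $2M$ terms. Then $t_r>M\ge t_r'$. If it is right, then
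$t_r=t_r'$. Since $\sum t_r\le k=\sum t_r'$, no class is wrong. Step 4 is
always correct.
\end{proof}

\begin{lemma}
\label{lem:cost}
Suppose a DFT of any length $n$ costs $O(n\varphi(n))$, with $\varphi$
nondecreasing. On every $k$-sparse signal, steps 1--3 take $k+O(\eta k)$
samples and time
\[
 O\bigl(k\varphi(k)+k\log N/(\log k)^{1-\theta}\bigr).
\]
\end{lemma}
\begin{proof}
Step 1 takes $p(s+T)=k+O(\eta k)$ samples. Step 2 is reached only with
$K\le3k/\ell^5$, and it takes $4MK=O(k/\ell^4)$ samples.

Put $\nu=\log N/\log k\ge1$, so that $\log\log N=O(\nu\log\ell)$. Step 1 uses
$s+T$ transforms of length $p$, which cost $O(k\varphi(k))$. The table of
Lemma~\ref{lem:lll} is built once, in time $O(k)$. The runs cost
$O(k\ell^{\theta/2}\nu\log\ell)$.

In step 2, split each class of $\wt f$ modulo $p'$ into groups of at most $2M$
terms. There are $O(k/M)$ groups. By (F2) we get all $2M$ columns of $\wt f$ in
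time $O(k\log^2M)$. Then $2M$ transforms of length $p'$ give the required
values of $\wt f$ in time $O(k\varphi(k))$. By \eqref{eq:prony}, the calls to
$\Prony(K)$ cost $O(MK\ell^4)=O(k)$.

Step 3 costs $O(k\log^2M(\log^2M+\log\log N))$. Apart from the transforms, each
of these costs is $O(k\nu\ell^\theta)$, as required.
\end{proof}

\subsection{Random signal model}

As in \cite{LWC}, let $\Omega$ be a uniformly random $k$-element subset of the
band. We put no distribution on the coefficients. They may be any nonzero
complex numbers, chosen with knowledge of $\Omega$ and of the algorithm. The
random unit coefficients of \cite{LWC} are a special case.

Only one property of the support is used. Call a $k$-element set $\Omega$
\emph{balanced} if every class modulo $p'$ has load at most $M$, and at most
$k/(2\ell^6)$ of its elements lie in classes modulo $p$ of load greater than
$s$.

\subsection{Analysis of collisions}

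\begin{lemma}
\label{lem:balanced}
A random support is balanced with probability $1-O(\ell^{-4})$. On a signal
with balanced support, algorithm~\ref{alg:fast} does not reach step 4.
\end{lemma}
\begin{proof}
Draw the frequencies in order without replacement, and condition on the value
of one of them. For a modulus $q$, let $X_q$ count the other frequencies in its
class. This variable is hypergeometric, with
\[
 \E X_q\le(k-1)\frac{\lceil N/q\rceil-1}{N-1}\le\frac kq .
\]
Chernoff's bounds remain valid for sampling without replacement
\cite[Theorem 4]{Hoeffding}. We use them in the forms
$\P[X\ge(1+\eta)m]\le\e^{-\eta^2m/3}$ for $m\ge\E X$ and $0<\eta\le1$, and
$\P[X\ge m]\le2^{-m}$ for $m\ge6\E X$. Since $k/p\le s/(1+\eta)$ and
$k/p'\le\ell$, they give
\[
 \P[X_p\ge s]\le\e^{-s^{1/3}/6},\qquad\P[X_{p'}\ge M]\le k^{-6}.
\]
By Markov's inequality and a union bound, $\Omega$ is unbalanced with
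probability at most $2\ell^6\e^{-s^{1/3}/6}+k^{-5}$. This is $O(\ell^{-4})$,
because $s$ is at least a fixed positive power of $\ell$.

Now let $\Omega$ be balanced. Step 1 recovers each class of load at most $s$
whose run has stopped. By Lemma~\ref{lem:parallel},
\[
 D\le\frac{k}{2\ell^6}+s(s+1)p(3/4)^T\le\frac{k}{\ell^6}
\]
for large $k$. So step 2 is carried out and gives the true columns. Every class
modulo $p'$ is $M$-sparse and $|\Omega|=k$, so step 3 produces an output.
\end{proof}

\subsection{Average-case runtime and sampling complexity}

\begin{thm}
\label{thm:average}
For each $\theta\in(0,1)$ there are $c>0$ and a deterministic algorithm with
the following properties.
\begin{itemize}
\item[\rm(A)] It recovers every $k$-sparse signal, from at most $3k+o(k)$
samples and in time $k\log^{O(1)}N$.
\item[\rm(B)] For a uniformly random $k$-element support and arbitrary nonzero
coefficients, its expected sampling complexity and runtime are
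\[
 k+O\Bigl(\frac{k}{(\log k)^c}\Bigr)\qquad\text{and}\qquad
 O\Bigl(k\log k+\frac{k\log N}{(\log k)^{1-\theta}}\Bigr).
\]
In particular the expected runtime is $O(k\log k)$ if
$\log N\le(\log k)^{2-\theta}$.
\end{itemize}
In this model, every deterministic algorithm that is always correct has
expected sampling complexity at least $k+1$.
\end{thm}
\begin{proof}
Use algorithm~\ref{alg:fast} with the FFT, so that $\varphi(n)=\log n$, and put
$c=\theta/(6C)$. Then $\eta\le\ell^{-c}$. Part (A) follows from
Lemmas~\ref{lem:correct} and \ref{lem:cost} together with \eqref{eq:prony}. By
Lemma~\ref{lem:balanced}, step 4 is reached with probability $O(\ell^{-4})$,
however the coefficients are chosen. In expectation it adds $O(k/\ell^4)$
samples and $O(k+k\ell^{-2}\log\log N)$ time. Both are absorbed by the bounds
of Lemma~\ref{lem:cost}, which proves (B). The last statement is
Lemma~\ref{lem:lower}(A).
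\end{proof}

\medskip
\noindent
{\bf Remark.}~The term $k\log k$ in (B) comes only from dense transforms. A
recent preprint \cite{OpenAI} states that a DFT of any length $n$ can be
computed with $O(n(\log n)^{1-10^{-13}})$ operations of exact complex
arithmetic. With such a routine in Lemma~\ref{lem:cost}, and $\theta=1/2$, the
expected runtime for $N=k^{O(1)}$ becomes $O(k(\log k)^{1-10^{-13}})$. None of
our theorems depends on this.

\section{Conclusion}
\label{sec:conclusion}

When the frequencies are integers and the sample times can be chosen
adaptively, the second sample per term is not needed for efficient recovery.
The optimal count $k+1$ can be reached in polynomial time, and $k+o(k)$ in
nearly linear time.

The results concern exact samples and arithmetic complexity. The shifts used by
algorithm~\ref{alg:digits} are as small as $(NR)^{-s^{O(1)}}$, and those in
Theorem~\ref{thm:exact} as small as $2^{-N^{O(1)}}$, whereas \cite{LWC} uses a
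shift of order $1/N$. We make no claim of stability under noise, for which see
\cite{CLW}, and we have carried out no experiments.

Two questions remain. The first is whether $k+1$ samples suffice in time
polynomial in $k$ and $\log N$ when no bound on the dynamic range is known. The
second is whether a deterministic algorithm can combine $k+o(k)$ samples with
nearly linear time on every signal.

\begin{thebibliography}{99}

\bibitem{BT}
M. Ben-Or and P. Tiwari, \emph{A deterministic algorithm for sparse
multivariate polynomial interpolation}, Proc. 20th ACM STOC, 1988, 301--309.

\bibitem{BGY}
R. P. Brent, F. G. Gustavson and D. Y. Y. Yun, \emph{Fast solution of Toeplitz
systems of equations and computation of Pad\'e approximants}, J. Algorithms
\textbf{1} (1980), 259--295.

\bibitem{CLW}
A. Christlieb, D. Lawlor and Y. Wang, \emph{A multiscale sub-linear time
Fourier algorithm for noisy data}, arXiv:1304.4517.

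\bibitem{FT}
A. Frank and \'E. Tardos, \emph{An application of simultaneous Diophantine
approximation in combinatorial optimization}, Combinatorica \textbf{7} (1987),
49--65.

\bibitem{GKZ}
D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and I. Zadik, \emph{Inference in
high-dimensional linear regression via lattice basis reduction and integer
relation detection}, arXiv:1910.10890.

\bibitem{GZ}
D. Gamarnik and I. Zadik, \emph{High dimensional linear regression using
lattice basis reduction}, arXiv:1803.06716.

\bibitem{Ghazi}
B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price and L. Shi,
\emph{Sample-optimal average-case sparse Fourier transform in two dimensions},
arXiv:1303.1209.

\bibitem{HIKP}
H. Hassanieh, P. Indyk, D. Katabi and E. Price, \emph{Nearly optimal sparse
Fourier transform}, arXiv:1201.2501.

\bibitem{Hoeffding}
W. Hoeffding, \emph{Probability inequalities for sums of bounded random
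variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{Iwen}
M. A. Iwen, \emph{Combinatorial sublinear-time Fourier algorithms}, Found.
Comput. Math. \textbf{10} (2010), 303--338.

\bibitem{KL}
E. Kaltofen and W.-s. Lee, \emph{Early termination in sparse interpolation
algorithms}, J. Symbolic Comput. \textbf{36} (2003), 365--400.

\bibitem{LWC}
D. Lawlor, Y. Wang and A. Christlieb, \emph{Adaptive sub-linear time Fourier
algorithms}, arXiv:1207.6368.

\bibitem{Lehmer}
D. H. Lehmer, \emph{Euclid's algorithm for large numbers}, Amer. Math. Monthly
\textbf{45} (1938), 227--233.

\bibitem{LLL}
A. K. Lenstra, H. W. Lenstra, Jr. and L. Lov\'asz, \emph{Factoring polynomials
with rational coefficients}, Math. Ann. \textbf{261} (1982), 515--534.

\bibitem{LN}
Y. Li and V. Nakos, \emph{Deterministic sparse Fourier transform with an
$\ell_\infty$ guarantee}, arXiv:1903.00995.

\bibitem{OpenAI}
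OpenAI, \emph{An explicit power saving for the exact discrete Fourier
transform}, preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{PanBook}
V. Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast
Algorithms}, Birkh\"auser, 2001.

\bibitem{Pan}
V. Y. Pan, \emph{Univariate polynomials: nearly optimal algorithms for
numerical factorization and root-finding}, J. Symbolic Comput. \textbf{33}
(2002), 701--733.

\bibitem{PR}
S. Pawar and K. Ramchandran, \emph{Computing a $k$-sparse $n$-length discrete
Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity},
arXiv:1305.0870.

\end{thebibliography}

\end{document}
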